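\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\C}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\TC}{\mathsf{TC}^0}

\title[Newton--Puiseux expansions in constant depth]{Newton--Puiseux expansions in constant depth and factorization of plane curves in logarithmic space}
\author{Claude}
\date{Autonomous unpublished manuscript}

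\begin{document}

\begin{abstract}
We prove that the first $N$ terms of all roots of a polynomial over the Levi-Civita field $\C$ can be computed by arithmetic circuits with zero tests, of constant depth and polynomial size, provided that the coefficients are dense polynomials in a fixed number of rational powers of the infinitesimal. The exponents of these powers may be written in binary, and nothing is assumed about multiplicity, ramification or distance between the roots. For data in $\Q(\ii)$ the computation is in uniform $\TC$. It follows that the genus of an irreducible complex plane curve can be computed in constant depth, and that expanding all eigenvalues of a matrix with such entries is equivalent to matrix powering. Further, analytic continuation of the roots of a monic squarefree bivariate polynomial over $\Q(\ii)$ is complete for logarithmic space, and dense polynomials over $\Q(\ii)$ in a fixed number of variables can be factored over $\CC$, to any given number of bits, in deterministic logarithmic space.

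\smallskip
MSC2020: 68W30, 68Q15, 13F25, 12J15, 14Q05.
\smallskip

Keywords: Levi-Civita field, Puiseux series, eigenvalue, constant-depth circuit, monodromy, absolute factorization, logarithmic space.
\end{abstract}

\maketitle

\section{Introduction}

The roots of a polynomial with power series coefficients describe the branches of an algebraic curve and the eigenvalues of a matrix that depends on a small parameter. Since Newton they have been computed successively: one finds the leading part of a root, substitutes it into the equation, and only then sees what comes next. This scheme has been made very efficient, see \cite{KT, Duval, NRS}. The algorithm of Poteaux and Weimann \cite{PW} finds the singular parts of all Puiseux expansions in an expected number of $\widetilde{\mathcal O}(n\delta)$ operations, where $n$ is the degree and $\delta$ is the valuation of the resultant of the polynomial and its derivative. In all these algorithms the number of consecutive stages grows with the input.

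Ebker, Muranova and Schmidt \cite{EMS} proposed an alternative to successive lifting. They showed that power iteration over the Levi-Civita field $\C$ approximates all coefficients of an eigenvalue at the same time. Their theorem needs a diagonalizable matrix whose leading part has a strictly dominant eigenvalue. Hence it does not reach roots with equal leading terms, which are the real difficulty in the Newton--Puiseux algorithm. This raises the question whether all terms of all roots can be found simultaneously, however the roots cluster and ramify.

We show that they can. Let the coefficients of $P\in\C[x]$ be polynomials in $d^{w_1},\dots,d^{w_m}$, where $d$ is the infinitesimal, $m$ is fixed and $w_1,\dots,w_m$ are arbitrary rational numbers. Then an exact description of the first $N$ terms of all roots of $P$ is computed by an arithmetic circuit with zero tests, whose depth is constant and whose size is polynomial in $N$ and the degrees, Theorem \ref{thm:main}. For data in $\Q(\ii)$ this gives an algorithm in uniform $\TC$, that is, in constant parallel time with threshold gates, Corollary \ref{cor:bits}. The case $m=w_1=1$ is the classical Newton--Puiseux problem. In general the bound on the number of gates does not depend on the $w_j$, whereas clearing their denominators can produce a bivariate polynomial of exponential degree.

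The idea is to remove the earlier terms of a root without knowing them. The operator $\theta$ which multiplies $d^q$ by $q$ is a derivation, so $\theta\varphi$ is a rational function of the root $\varphi$. The operator $\theta-q$ deletes the term with exponent $q$, whatever its coefficient is. We prove that the first $N$ exponents of a root lie in a short list which is known in advance, Lemma \ref{lem:exponents}. Hence each of the first $N$ coefficients is the complex part of an explicit, at most finite, rational function of the root. Symmetric functions of these coefficients can then be calculated from $P$ alone.

For an arbitrary $n\times n$ matrix $A$ with entries as above, it follows that all eigenvalues, with an eigenvector for each, can be expanded in constant depth after one round of matrix powering, Corollary \ref{cor:eigen}. The powering cannot be avoided, Proposition \ref{prop:powering}. The genus of an irreducible complex plane curve can be computed in constant depth, Corollary \ref{cor:genus}. Passing from local to global questions, we show that analytic continuation of the roots of a monic squarefree polynomial in $\Q(\ii)[t][x]$ along a polygonal path is complete for logarithmic space, Theorem \ref{thm:continuation} and Proposition \ref{prop:hard}. Finally, dense polynomials over $\Q(\ii)$ in a fixed number of variables can be factored over $\CC$, to a given number of bits, in logarithmic space, Theorem \ref{thm:factor}. The known parallel algorithms for absolute irreducibility and factorization \cite{Kal85, BCGW, Kal95} place these problems in $\mathsf{NC}$ by means of linear algebra or Sturm sequences. We know of no earlier logarithmic space bound for them, and of no earlier constant-depth algorithm for singular Puiseux expansions or for the genus.

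We build on the work of Andrews and Wigderson \cite{AW}, who computed resultants, greatest common divisors and other symmetric functions of roots in constant depth. Power series which lift a given simple root were computed in constant depth by Lagrange inversion in \cite{BKRRSS}, see also \cite{AGS}. Derivations have long been used to expand algebraic functions through linear differential equations and recurrences \cite{CC, CSTU}. We neither construct nor solve such an equation. Our results concern depth and space, and they do not improve the operation count of \cite{PW}.

In Section 2 we fix the notation and the model of computation. Section 3 contains auxiliary results on constant-depth algorithms. In Section 4 we prove the main theorem. In Section 5 we apply it to eigenvalues, the genus, analytic continuation and factorization. Section 6 gives lower bounds and an example.

\section{Preliminaries}

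We begin with the Levi-Civita field, in the notation of \cite{Berz, EMS}.

\begin{definition}
The field $\C$ consists of the formal sums $a=\sum_{q\in\Q}a[q]d^q$ with $a[q]\in\CC$, which have only finitely many non-zero terms below any bound. The numbers $q_1<q_2<\cdots$ with $a[q_j]\ne0$ are the \emph{exponents} of $a$. We put $\lambda(a)=q_1$ and $\lambda(0)=+\infty$, and we call $a$ \emph{at most finite} if $\lambda(a)\ge0$. The \emph{$N$-table} of $a$ is
$$
\tau_N(a)=(q_1,a[q_1],\dots,q_N,a[q_N])\in\CC^{2N},
$$
completed by zeros if $a$ has fewer than $N$ terms.
\end{definition}

The field $\C$ is algebraically closed \cite{Berz} and contains the Puiseux series. The map $\lambda$ is a valuation. The \emph{complex part} $\pi(a)=a[0]$ is a ring homomorphism on the at most finite elements. The formula
$$
(\theta a)[q]=q\,a[q]
$$
defines a derivation $\theta$ of $\C$.

\begin{definition}
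Fix $m\ge1$ and let $w\in\Q^m$. We denote by $\mathcal A_D$ the set of complex polynomials of total degree at most $D$ in $d^{w_1},\dots,d^{w_m}$. We denote by $\mathcal V_D\subset\C[x]$ the set of polynomials of degree at most $D$ with coefficients in $\mathcal A_D$. Further,
$$
\Gamma_D=\{a_1w_1+\dots+a_mw_m\;\mid\;a_j\in\Z,\ |a_j|\le D\}.
$$
\end{definition}

Clearly $\theta\mathcal A_D\subset\mathcal A_D$ and $\mathcal V_D\mathcal V_{D'}\subset\mathcal V_{D+D'}$. Throughout, polynomials are given densely, by the list of all coefficients up to a known degree bound. For an element of $\mathcal A_D$ this list need not be unique, and any choice is allowed.

A function on bit strings is in \emph{$\TC$} if it is computed by a logtime-uniform family of Boolean circuits with majority gates, of constant depth and polynomial size. Such functions are closed under composition and under polynomially many parallel calls, and they are computable in logarithmic space. Rational numbers are written as fractions in binary, not necessarily reduced.

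\begin{theorem}\cite{HAB}\label{thm:HAB}
Sums and products of lists of integers, division with remainder and sorting are in $\TC$.
\end{theorem}

By substituting a large power of $2$ for the variable, one obtains products of lists of rational polynomials, and hence of elements of $\Q(\ii)$, as well as interpolation.

\begin{definition}
A \emph{circuit} has input gates, rational constants, addition and multiplication gates of unbounded fan-in, and gates $a\mapsto a^\dagger$, where $a^\dagger=1/a$ for $a\ne0$ and $0^\dagger=0$. A \emph{constant-depth algorithm} is a $\TC$ function which maps discrete \emph{parameters} to a circuit whose depth is bounded by a constant. Degrees and lengths of lists are parameters written in unary, while $w$ is written in binary.
\end{definition}

Such a circuit has polynomial size and can be evaluated in every field of characteristic zero. We shall use both $\CC$ and $\C$. The only branching is the zero test $aa^\dagger\in\{0,1\}$. By Theorem \ref{thm:HAB}, applied layer by layer, \emph{a constant-depth algorithm with inputs in $\Q(\ii)$ is a $\TC$ function}.

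For approximations we use the usual \emph{gap bound}. Take a bounded number of roots of non-zero polynomials over $\Q(\ii)$ and substitute them into another polynomial over $\Q(\ii)$. If all these polynomials have bit size at most $\ell$ and the result is not zero, then its absolute value lies between $2^{-L}$ and $2^L$ with $L=\ell^{\mathcal O(1)}$. This follows from Cauchy's root bound for an iterated resultant.

We also need three known theorems. The first is a form of Lagrange inversion, often named after Furstenberg or after Flajolet and Soria. Square brackets in front of a series denote extraction of a coefficient.

\begin{theorem}\cite{Sokal}\label{thm:lagrange}
Let $H(s,y)$ be a formal power series over a field of characteristic zero with $H(0,0)=H_y(0,0)=0$. The unique series $Y(s)$ with $Y(0)=0$ and $Y=H(s,Y)$ satisfies
$$
[s^k]Y=\sum_{j=1}^{2k-1}\frac1j\,[s^ky^{j-1}]H(s,y)^j,\qquad k\ge1.
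$$
\end{theorem}

\begin{theorem}\cite{Reingold}\label{thm:reingold}
Whether two vertices of an undirected graph are connected can be decided in deterministic logarithmic space.
\end{theorem}

\begin{theorem}\cite{IL}\label{thm:IL}
Given permutations $\sigma_1,\dots,\sigma_M$ of $\{1,\dots,n\}$ and indices $j,j'$, deciding whether $\sigma_M\cdots\sigma_1(j)=j'$ is complete for logarithmic space under first-order reductions, and hence under $\TC$ reductions.
\end{theorem}

\section{Properties of constant-depth algorithms}

In this section we collect the closure properties that we need. The most important ones are Lemma \ref{lem:roots}, which sums over the roots of a polynomial, and Lemma \ref{lem:descent}, which turns a computation in $\C$ into a computation in $\CC$. The first lemma is folklore, compare \cite[Sections 2 and 3]{AW}.

\begin{lemma}\label{lem:basic}
The following tasks have constant-depth algorithms, valid in every field of characteristic zero.
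\begin{enumerate}
\item Equality tests, Boolean operations, case distinctions with polynomially many cases, and selection of the $j$-th non-zero entry of a list. Also comparison of values which are known to lie in a list of rational numbers computed in $\TC$ from the parameters.
\item Multiplication of a list of polynomials in a fixed number of variables, and hence substitution of one polynomial into another.
\item Passing from a non-zero polynomial $g$ to the power sums $p_0,\dots,p_K$ of its roots, counted with multiplicity.
\item Passing from $p_0,\dots,p_n$ to $g$, if $g$ is monic and $\deg g\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The value $1-(a-b)(a-b)^\dagger$ is the indicator of $a=b$. Products of indicators give conjunctions, and sums of indicators count. In a case distinction we run all cases, multiply each by its indicator and add. For comparisons we sort the list in advance.

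(2) Evaluate on an integer grid, multiply and interpolate.

(3), (4) By (1) we may treat each possible degree $p_0$ separately and assume that $g$ is monic. Let $\tilde g(z)=z^{p_0}g(1/z)$. We truncate the identities
$$
\sum_{k\ge1}p_kz^k=-z\tilde g'\sum_{j\ge0}(1-\tilde g)^j,\qquad
\tilde g=\sum_{j\ge0}\frac1{j!}\Big(-\sum_{k\ge1}\frac{p_k}kz^k\Big)^j
$$
at the required order and apply (2).
\end{proof}

The next lemma combines the method of \cite{AW} with dynamic evaluation \cite{D5}, in a form that can be nested.

\begin{lemma}\label{lem:roots}
Let $\Phi(\mathbf a,z)$ be computed by a constant-depth algorithm. Then, for a non-zero polynomial $g$, the values
$$
\sum_{g(\alpha)=0}\Phi(\mathbf a,\alpha)\qquad\text{and}\qquad\prod_{g(\alpha)=0}\Phi(\mathbf a,\alpha)
$$
are computed from $\mathbf a$ and $g$ by a constant-depth algorithm, valid in every algebraically closed field of characteristic zero. The roots may be counted with or without multiplicity.
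\end{lemma}

\begin{proof}
For each gate of $\Phi$ we compute a polynomial $u(z)$ such that $u(\alpha)$ is the value of the gate on the input $(\mathbf a,\alpha)$, for every root $\alpha$ of $g$. For inputs, constants, sums and products we use Lemma \ref{lem:basic}(2).

Suppose that $u$ represents the argument of a gate $\dagger$. Counting multiplicities, $\sum_\alpha u(\alpha)^k$ is a linear combination of power sums of the roots of $g$, with the coefficients of $u^k$ as weights. So Lemma \ref{lem:basic} gives $\prod_\alpha(y-u(\alpha))$. We find its lowest non-zero term and write
$$
\prod_\alpha(y-u(\alpha))=c\,y^j\,(1-y\,v(y)),\qquad c\ne0.
$$
If $u(\alpha)\ne0$, then $v(u(\alpha))=1/u(\alpha)$. Therefore the polynomial $u\cdot v(u)^2$ takes the value $u(\alpha)^\dagger$ at every root.

Each gate has been replaced by a circuit of bounded depth. The degrees grow polynomially from one layer to the next, and the number of layers is constant. The replacement is the same for all gates of a given type, fan-in and layer, so the new circuit is constructed in $\TC$. At the output gate the calculation above gives the sum with multiplicities.

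The multiplicity $\mu(\alpha)$ is the least $k$ with $g^{(k)}(\alpha)\ne0$, which is computed in constant depth. Summing $\Phi\mu^\dagger$ gives the sum without multiplicities. Products follow from the sums of the powers of $\Phi$ by Lemma \ref{lem:basic}(4).
\end{proof}

In particular, the number of distinct roots and the squarefree part of $g$ are computed in constant depth. By interpolation, so is the discriminant of a polynomial $F(t,x)$ which is monic in $x$.

\begin{lemma}\label{lem:descent}
Fix $m$. Let $a\in\C$ be an output of a constant-depth algorithm, evaluated in $\C$ on inputs from $\mathcal A_D$. Then a constant-depth algorithm over $\CC$, with the additional parameters $D$ and $w$, computes $\lambda(a)$ from the coefficients of the inputs. If $a$ is at most finite, it also computes $\pi(a)$. The value $\lambda(a)$ is either $+\infty$ or lies in a set $\Gamma_H$ with a known, polynomially bounded $H$.
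\end{lemma}

\begin{proof}
We represent the value of each gate as $u/v$, where $u,v$ are polynomials in $d^{w_1},\dots,d^{w_m}$ and $v\ne0$ in $\C$. Sums and products of such fractions are given by Lemma \ref{lem:basic}(2). The parameters determine which monomials have equal exponents and how the exponents are ordered. So we can collect equal powers of $d$, test whether $u=0$ in $\C$, and find $\lambda(u)$. The gate $\dagger$ returns $v/u$ or $0/1$ accordingly. Since the depth is constant, all degrees are bounded by some polynomial $H$. Finally, $\lambda(u/v)=\lambda(u)-\lambda(v)$, and $\pi(u/v)=u[\lambda(v)]/v[\lambda(v)]$ if $u/v$ is at most finite.
\end{proof}

The coefficients of roots are algebraic over the input, so a circuit has to describe them implicitly. We use the description of Rouillier \cite{Rouillier}.

\begin{definition}
A \emph{univariate representation} of a finite multiset $M$ in $\CC^l$ is a list of polynomials $g,h_0,\dots,h_l$ with the following properties. The polynomial $g$ is monic and squarefree, the map
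$$
\alpha\mapsto\big(h_1(\alpha),\dots,h_l(\alpha)\big)/h_0(\alpha)
$$
is a bijection from its roots to the distinct points of $M$, and the image of $\alpha$ has multiplicity $h_0(\alpha)/g'(\alpha)$.
\end{definition}

\begin{lemma}\label{lem:rur}
Let $M$ be a multiset of at most $n$ points in $\CC^l$. For $v\in M$ put $v_0=1$ and $u_c(v)=\sum_{j=1}^lc^jv_j$.
\begin{enumerate}
\item A univariate representation of $M$ is computed in constant depth from the moments
\begin{equation}\label{eq:moments}
\sum_{v\in M}v_j\,u_c(v)^k,\qquad 0\le j\le l,\quad 0\le k\le n,\quad c\in\{0,\dots,ln^2\}.
\end{equation}
\item On univariate representations one can perform in constant depth the following operations: summing a constant-depth function over $M$, keeping the points which pass a constant-depth test, taking the image under a constant-depth map, and taking the union of a list of multisets.
\end{enumerate}
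\end{lemma}

\begin{proof}
(1) For each $c$ the moments with $j=0$ give $\prod_{v\in M}(z-u_c(v))$, and hence its squarefree part $g_c$. Two distinct points have the same value of $u_c$ for at most $l$ values of $c$. So some $u_c$ separates all distinct points of $M$. We take the first $c$ with maximal $\deg g_c$, put $g=g_c$, and set
$$
h_j(z)=\sum_{v\in M}v_j\,\frac{g(z)-g(u_c(v))}{z-u_c(v)}.
$$
The coefficients of $h_j$ are bilinear in the moments and the coefficients of $g$. If $v$ has multiplicity $\mu$ and $\alpha=u_c(v)$, then $h_j(\alpha)=\mu v_jg'(\alpha)$, as required.

(2) Sums are given by Lemma \ref{lem:roots} with the weights $h_0/g'$. In the other three cases the moments of the new multiset are such sums, and (1) applies.
\end{proof}

The last lemma is only a tool for converting a univariate representation into digits, and it is not used in Theorem \ref{thm:main}. For bounded degree it is due to Je\v r\'abek \cite{Jerabek}. We need it without that restriction, so we include a proof. It uses a rational approximation of the sign function in the manner of Newman \cite{Newman}.

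\begin{lemma}\label{lem:digits}
Given a univariate representation with coefficients in $\Q(\ii)$ and $b$ in unary, one can list in $\TC$ the points of the multiset, each with error at most $2^{-b}$.
\end{lemma}

\begin{proof}
By the gap bound for $h_0(\alpha)$ and $g'(\alpha)$, it suffices to approximate the $n$ roots of $g$ within a given $\varepsilon=2^{-b'}$. Choose a polynomially bounded $L$ such that $|\alpha|\le2^L$ and $2^{-L}\le|\alpha-\beta|\le2^L$ for all roots $\alpha\ne\beta$. We may assume $\varepsilon<2^{-L-1}$.

Put $J=n^2$. For $y\ne0$ at most one integer $j\in[0,J]$ satisfies $|\re((1+\ii j)y)|<|y|/(2J+3)$, since two of them would give $|\re y|+|\im y|<|y|$. Hence for some $\omega=1+\ii j$ all numbers $y=\omega(\alpha-\beta)\ne0$ satisfy
$$
|\re y|\ge\eta|y|,\qquad \eta=\frac1{(2J+3)(J+1)}.
$$
Fix such an $\omega$ and define
$$
U(y)=\prod_{s=-L}^{L+J}(2^s+y),\qquad \sigma(y)=U(y)^K\big(U(y)^K+U(-y)^K\big)^\dagger.
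$$
Let $y=\omega(\alpha-\beta)$ have positive real part. Then $|2^s-y|\le|2^s+y|$ for all $s$. For the index $s$ with $2^s\le|y|<2^{s+1}$ we have
$$
\frac{|2^s-y|^2}{|2^s+y|^2}=1-\frac{4\cdot2^s\re y}{|2^s+y|^2}\le1-\frac{8\eta}9.
$$
Thus $\sigma(y)=1+\mathcal O(\kappa)$ and $\sigma(-y)=\mathcal O(\kappa)$, where $\kappa=\exp(-4\eta K/9)\le1/2$ for large $K$. Also $\sigma(0)=1/2$. Consequently
$$
\rho(\alpha)=-\tfrac12+\sum_{g(\beta)=0}\sigma(\omega(\alpha-\beta))
$$
is within $\mathcal O(n\kappa)$ of the position $k\in\{0,\dots,n-1\}$ of $\alpha$ in the order given by $\re(\omega\alpha)$. Let $f_0,\dots,f_{n-1}$ be the Lagrange basis for the nodes $0,\dots,n-1$. Then $z_k=\sum_\alpha\alpha f_k(\rho(\alpha))$ differs from the root in position $k$ by at most $2^{(nL)^{\mathcal O(1)}}\kappa$. Two applications of Lemma \ref{lem:roots} compute the numbers $z_k$ in $\TC$.

We do this for all $j\le J$. We accept the first $j$ for which all coefficients of $g(z)-\prod_k(z-z_k)$ have absolute value at most $\varepsilon^n2^{-nL}/n$. For a polynomially bounded $K$ the good $\omega$ passes this test. For any accepted $j$ and any root $\alpha$ we have $\prod_k|\alpha-z_k|\le\varepsilon^n$. So each root is within $\varepsilon$ of some $z_k$, and different roots need different $k$.
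\end{proof}

\section{Root expansion algorithm}

In this section we prove the main result, Theorem \ref{thm:main}. We first isolate a single coefficient by a polynomial in $\theta$. Then we show that this polynomial can be applied to a root in constant depth, and that its degree can be kept small.

For a finite set $E\subset\Q$, a number $q\in E$ and $a\in\C$ we define
\begin{equation}\label{eq:psi}
\psi_q(a)=d^{-q}\Big(\prod_{p\in E,\ p<q}\frac{\theta-p}{q-p}\Big)a.
\end{equation}

\begin{lemma}\label{lem:psi}
The element $\psi_q(a)$ is at most finite if and only if all exponents of $a$ smaller than $q$ belong to $E$. In this case $\pi(\psi_q(a))=a[q]$.
\end{lemma}

\begin{proof}
The operator in parentheses multiplies the term with exponent $q'$ by $\prod_p(q'-p)/(q-p)$. This factor is $1$ for $q'=q$. For $q'<q$ it vanishes exactly when $q'\in E$.
\end{proof}

\begin{lemma}\label{lem:derivatives}
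Let $P,R\in\C[x]$ with $P\ne0$, and let $\varphi$ be a root of $P$. A constant-depth algorithm, evaluated in $\C$, computes $\theta^k(R(\varphi))$ for all $k\le K$ from $\varphi$ and from the images of the coefficients of $P$ and $R$ under $\theta^0,\dots,\theta^K$.
\end{lemma}

\begin{proof}
We find the multiplicity $\mu$ of $\varphi$ and put $Q=P^{(\mu-1)}=\sum_jQ_jx^j$. Then $Q(\varphi)=0$ and $Q'(\varphi)\ne0$. Since $\theta$ is a derivation,
$$
T:\C\to\C[[s]],\qquad Ta=\sum_{k\ge0}\frac{\theta^ka}{k!}s^k,
$$
is a ring homomorphism. Applying it to $Q(\varphi)=0$, we see that $Y=T\varphi-\varphi$ solves $Y=H(s,Y)$, where
$$
H(s,y)=y-\frac1{Q'(\varphi)}\sum_j(TQ_j)(\varphi+y)^j.
$$
Here $H(0,0)=H_y(0,0)=0$. The input determines $H$ modulo $s^{K+1}$. So Theorem \ref{thm:lagrange}, applied over the field $\C$, and Lemma \ref{lem:basic}(2) give $Y$ modulo $s^{K+1}$. It remains to expand $T(R(\varphi))=\sum_j(Ta_j)(\varphi+Y)^j$, where $R=\sum_ja_jx^j$.
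\end{proof}

Note that $Q'(\varphi)$ may be infinitely small. This does no harm, because the expansion is in the new variable $s$ and not in $d$.

Next we locate the exponents. For given $n,N\ge1$ put
$$
B=4n^3(n+1)N,\qquad E_e=\tfrac1e\Gamma_{eB}\quad(e=1,\dots,n).
$$
For fixed $m$ these sets have polynomial size. They all have the same largest element $q_{\max}=B\sum_j|w_j|$.

\begin{lemma}\label{lem:exponents}
Let $\varphi$ be a root of a non-zero $P\in\mathcal V_n$. There is an $e\le n$ such that, for every $R\in\mathcal V_n$, the first $N$ exponents of $R(\varphi)$ belong to $E_e$.
\end{lemma}

Here and below, ``the first $N$ exponents'' means all exponents if there are fewer than $N$.

\begin{proof}
Put $D=2nN$ and $H=n^2(n+1)D$, so that $B=2H$. For $j=0,\dots,n$ let
$$
\Lambda_j=\{\lambda(U(\varphi))\;\mid\;U\in\mathcal V_{jD},\ U(\varphi)\ne0\}.
$$
Then $\{0\}=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_n$ and $\Lambda_j+\Lambda_1\subset\Lambda_{j+1}$.

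Firstly, we show that the first $N$ exponents of $R(\varphi)$ lie in $\Lambda_1-\Lambda_1$. Let $Q$ be as in the previous proof and $S=Q'$, so that $Q,S\in\mathcal V_n$. Write $U^\theta$ for the result of applying $\theta$ to the coefficients of $U$. From $Q(\varphi)=0$ we get $\theta\varphi=-Q^\theta(\varphi)/S(\varphi)$, and hence
$$
\theta(U(\varphi))=\frac{(\partial U)(\varphi)}{S(\varphi)},\qquad \partial U:=U^\theta S-U'Q^\theta.
$$
The map $\partial$ sends $\mathcal V_l$ to $\mathcal V_{l+n}$. By induction,
$$
\theta^j(R(\varphi))=\frac{U_j(\varphi)}{S(\varphi)^{2j}},\qquad U_j\in\mathcal V_{(2j+1)n},
$$
where $U_0=R$ and $U_{j+1}=S\,\partial U_j-2jU_j\,\partial S$. Let $q_1<\dots<q_k$ be the first $k\le N$ exponents of $R(\varphi)$. The element $(\theta-q_1)\cdots(\theta-q_{k-1})R(\varphi)$ has valuation $q_k$. It equals $U(\varphi)/S(\varphi)^{2k-2}$ with $U$ and $S^{2k-2}$ in $\mathcal V_D$. Thus $q_k\in\Lambda_1-\Lambda_1$.

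Secondly, call a subset of $\Q$ \emph{separated} if no difference of two distinct elements lies in $\Gamma_H$. We claim that a separated subset of $\Lambda_n$ has at most $n$ elements. Let $W_0,\dots,W_n\in\mathcal V_{nD}$ be non-zero at $\varphi$, and let $c$ be the leading coefficient of $P$. The remainder of $c^{nD}W_j$ modulo $P$ is obtained in at most $nD$ steps of pseudo-division. So it has degree less than $n$ and coefficients in $\mathcal A_{n(n+1)D}$. These $n+1$ remainders are linearly dependent over $\C$. By Cramer's rule there is a non-trivial relation whose coefficients $c_j$ are zero or signed minors of order at most $n$. Hence
$$
\sum_{j=0}^nc_jW_j(\varphi)=0,\qquad c_j\in\mathcal A_H.
$$
Two non-zero terms of this sum have the same valuation. For their indices $j\ne k$ we get $\lambda(W_j(\varphi))-\lambda(W_k(\varphi))=\lambda(c_k)-\lambda(c_j)\in\Gamma_H$, which proves the claim.

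Finally, let $e_j$ be the largest size of a separated subset of $\Lambda_j$. Since $1=e_0\le\dots\le e_n\le n$, there is $j<n$ with $e_j=e_{j+1}=:e$. Let $X\subset\Lambda_j$ be separated with $|X|=e$, and let $p\in\Lambda_1$. Both $X$ and $X+p$ are separated subsets of $\Lambda_{j+1}$ of the largest possible size. For $Y\subset X+p$ put
$$
Y'=\{\xi\in X\;\mid\;\xi-y\in\Gamma_H\text{ for some }y\in Y\}.
$$
The sets $X\setminus Y'$ and $Y$ are disjoint and their union is separated. Therefore $|Y'|\ge|Y|$. By Hall's marriage theorem there is a permutation $\sigma$ of $X$ with $\xi+p-\sigma(\xi)\in\Gamma_H$ for all $\xi\in X$. Summing over $\xi$ gives $ep\in\Gamma_{eH}$. Since $p\in\Lambda_1$ was arbitrary, $\Lambda_1-\Lambda_1\subset\frac1e\Gamma_{2eH}=E_e$.
\end{proof}

It is essential that one denominator $e$ serves for all these exponents, because the least common multiple of $1,\dots,n$ is exponentially large.

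\begin{theorem}[Root expansion in constant depth]\label{thm:main}
Fix $m\ge1$. There is a constant-depth algorithm over $\CC$, with the parameters $n,r,N$ in unary and $w\in\Q^m$ in binary, for the following problem. The input consists of the complex coefficients of $P,R_1,\dots,R_r\in\mathcal V_n$, where $P\ne0$ in $\C[x]$. The output is a univariate representation of the multiset of the points
$$
\big(\tau_N(R_1(\varphi)),\dots,\tau_N(R_r(\varphi))\big),
$$
where $\varphi$ runs over the roots of $P$ in $\C$, counted with multiplicity. The number of gates is bounded by a polynomial in $n,r,N$ which depends only on $m$.
\end{theorem}

For $r=1$ and $R_1=x$ the output describes the first $N$ terms of every root.

\begin{proof}
We perform Steps 1--3 in parallel for $e=1,\dots,n$, with $E=E_e$ in \eqref{eq:psi}. For $j\le r$ and $q\in E_e$ write $\psi_{j,q}(\varphi)=\psi_q(R_j(\varphi))$.

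The sorted list $E_e$ and the rational coefficients of the polynomial in $\theta$ in \eqref{eq:psi} are computed from the parameters in $\TC$. The factor $d^{-q}$ is a quotient of monomials of polynomial degree in $d^{w_1/e},\dots,d^{w_m/e}$. On the input, $\theta$ acts by multiplying each monomial by a known rational number. So by Lemma \ref{lem:derivatives}, a constant-depth algorithm over $\C$ computes $\psi_{j,q}(\varphi)$ from $\varphi$ and from known polynomials in $d^{w_1/e},\dots,d^{w_m/e}$. Accordingly, we apply Lemma \ref{lem:roots} over $\C$, and Lemma \ref{lem:descent} with $w/e$ in place of $w$.

\emph{Step 1: making all values at most finite.} For each $j,q$ and each $c\in\{0,\dots,n\}$ consider
$$
\Pi_c=\prod_{P(\varphi)=0}(\psi_{j,q}(\varphi)-c).
$$
For any $a\in\C$ we have $\lambda(a-c)\ge\min(\lambda(a),0)$. The inequality is strict exactly when $a$ is at most finite and $\pi(a)=c$. There are at most $n$ roots, so for some $c$ it is an equality for all factors of $\Pi_c$. These $c$ are precisely the ones which minimize $\lambda(\Pi_c)$. By Lemmas \ref{lem:roots} and \ref{lem:descent} we find the first such value $c_{j,q}$ in constant depth. Then
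$$
\eta_{j,q}(\varphi)=\frac1{\psi_{j,q}(\varphi)-c_{j,q}}
$$
is at most finite for every root $\varphi$.

\emph{Step 2: taking complex parts.} Let $M_e$ be the multiset of the vectors $v(\varphi)=(\pi(\eta_{j,q}(\varphi)))_{j,q}$. Since $\pi$ is a ring homomorphism on the at most finite elements, each moment \eqref{eq:moments} of $M_e$ is the complex part of the same moment of the vectors $(\eta_{j,q}(\varphi))_{j,q}$. The latter is a sum of a constant-depth function over the roots of $P$. So Lemmas \ref{lem:roots}, \ref{lem:descent} and \ref{lem:rur}(1) give a univariate representation of $M_e$.

\emph{Step 3: reading the tables.} Fix $v=v(\varphi)$ and $j$, and put $a=R_j(\varphi)$. Call $q\in E_e$ \emph{visible} if $v_{j,q}\ne0$. This holds exactly when $\psi_q(a)$ is at most finite. By Lemma \ref{lem:psi}, $q$ is visible if and only if all exponents of $a$ below $q$ lie in $E_e$, and then
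$$
a[q]=c_{j,q}+1/v_{j,q}.
$$
In particular, the visible $q$ with $a[q]\ne0$ form an initial segment of the sequence of exponents of $a$.

We claim that the first $N$ exponents of $a$ lie in $E_e$ if and only if this segment has length at least $N$ or $q_{\max}$ is visible. Suppose that they lie in $E_e$. Then they are all visible, and if $a$ has fewer than $N$ terms, every element of $E_e$ is visible. Conversely, a segment of length at least $N$ contains the first $N$ exponents. If $q_{\max}$ is visible, then all exponents up to $q_{\max}$ lie in $E_e$, and these include the first $N$ by Lemma \ref{lem:exponents}. This proves the claim.

Call $e$ \emph{admissible} for $\varphi$ if the first $N$ exponents of $R_j(\varphi)$ lie in $E_e$ for every $j$. By the claim and Lemma \ref{lem:basic}(1), admissibility is decided from $v(\varphi)$ in constant depth. For admissible $e$ all tables $\tau_N(R_j(\varphi))$ are also computed from $v(\varphi)$ in constant depth. From the tables we see whether some smaller $e'$ is admissible.

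\emph{Step 4: collecting the results.} By Lemma \ref{lem:exponents}, every root has an admissible $e$. In $M_e$ we keep the points for which $e$ is the least admissible value, and we map them to their tables. Then we take the union over $e$. Each root is counted for exactly one $e$, with its multiplicity. Lemma \ref{lem:rur}(2) performs these operations in constant depth.

The lemmas of Section 3 have been nested a bounded number of times. All degrees and lengths of lists are bounded by polynomials in $n,r,N$ which do not depend on $w$. This gives the bound on the number of gates.
\end{proof}

\begin{remark}
The proof uses neither the absolute value nor the conjugation of $\CC$. The same circuits work over any algebraically closed field of characteristic zero, with $\C$ replaced by the Puiseux series over that field. All gates take their values in the subfield generated by the input.
\end{remark}

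\begin{corollary}\label{cor:bits}
In Theorem \ref{thm:main} let the input coefficients lie in $\Q(\ii)$, and let $b$ be given in unary. Then a $\TC$ function lists the tables for all roots of $P$, with the exponents given exactly and the coefficients with error at most $2^{-b}$.
\end{corollary}

\begin{proof}
Evaluate the circuit in $\TC$ and apply Lemma \ref{lem:digits}. The exponents lie in the known list $\bigcup_eE_e$ of rational numbers of polynomial bit size, so polynomially many bits identify them. By the gap bound, polynomially many bits also distinguish the non-zero coefficients from the zeros which complete a table.
\end{proof}

\section{Applications of root expansion algorithm}

We first treat eigenvalues and the genus, which need only local expansions. Then we join local expansions along paths, and deduce the factorization theorem.

\begin{corollary}\label{cor:eigen}
Fix $m$, and let $A$ be any $n\times n$ matrix with entries in $\mathcal A_n$. The $N$-tables of all eigenvalues of $A$, each together with the $N$-tables of the entries of a corresponding eigenvector, can be computed in univariate representation by constant-depth algorithms and one parallel round of computing the first $n$ powers of complex $n\times n$ matrices.
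\end{corollary}

\begin{proof}
Let $\chi(x)=\det(xI-A)$ and $W(x)=\adj(xI-A)$. For a complex matrix, $\chi$ is obtained from the traces of its powers by Lemma \ref{lem:basic}(4). Then $W$ is obtained by substituting the matrix for $y$ in $(\chi(x)-\chi(y))/(x-y)$. We treat the $d^{w_j}$ as indeterminates, do this at all points of $\{0,\dots,n^2\}^m$, and interpolate. This gives $\chi$ and the entries of $W$ as elements of $\mathcal V_{n^2}$.

Let $\nu$ be an eigenvalue and let $k$ be minimal with $W^{(k)}(\nu)\ne0$. Here $k<n$, because the leading term of $W$ is $x^{n-1}I$. Differentiating $(xI-A)W=\chi I$ gives $(\nu I-A)W^{(k)}(\nu)=\chi^{(k)}(\nu)I$. The left side is singular, so both sides vanish. Thus each non-zero column of $W^{(k)}(\nu)$ is an eigenvector. We apply Theorem \ref{thm:main} to $P=\chi$, taking for the $R_j$ the polynomial $x$ and the entries of $W,W',\dots,W^{(n-1)}$. The tables show which entries vanish, and we select the first non-zero column by Lemma \ref{lem:rur}(2).
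\end{proof}

For such matrices neither diagonalizability nor a dominant eigenvalue is needed. For data in $\Q(\ii)$ the whole computation, including the digits, is in $\mathsf{NC}^2$, since matrix powering is.

\begin{corollary}\label{cor:genus}
The geometric genus of the curve defined by an irreducible polynomial $F\in\CC[t,x]$ is computed from the coefficients of $F$ by a constant-depth algorithm. For coefficients in $\Q(\ii)$ it is computed in $\TC$.
\end{corollary}

\begin{proof}
Let $n$ be the total degree. After a substitution $t\mapsto t+ux$ with a suitable $u\in\{0,\dots,n\}$ and a scaling, $F$ is monic of degree $n$ in $x$. Put $P_a=F(a+d,x)$ for $a\in\CC$, and $P_\infty=d^nF(1/d,x/d)$. Each $P_a$ is monic, its roots are at most finite, and its discriminant is a non-zero polynomial in $d$ of degree at most $n^2$. Hence distinct roots satisfy $\lambda(\varphi-\varphi')\le n^2$.

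The ramification index $e(\varphi)\le n$ is the least common denominator of the exponents of $\varphi$. It is already attained by the first $N=n^3+1$ exponents. Indeed, otherwise multiplying $d^{1/e(\varphi)}$ by a suitable root of unity would give another root with the same first $N$ terms. This is impossible, since the $N$-th exponent is at least $n^2$. By Theorem \ref{thm:main} and Lemma \ref{lem:rur}(2), the number
$$
\beta(a)=\sum_{P_a(\varphi)=0}\big(1-1/e(\varphi)\big)
$$
is therefore a constant-depth function of $F$ and $a$. By the Riemann--Hurwitz formula the genus equals $1-n+\frac12\sum_a\beta(a)$, where $a$ runs over $\infty$ and the distinct zeros of the discriminant of $F$. This sum is computed by Lemma \ref{lem:roots}.
\end{proof}

Continuation by truncated series is a classical method, see \cite{CC, Poteaux}, and a grid which separates the critical values is used in \cite{BCGW}. Corollary \ref{cor:bits} makes all local steps independent of each other, so that only a product of permutations remains.

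\begin{theorem}[Analytic continuation]\label{thm:continuation}
Let $F\in\Q(\ii)[t,x]$ be monic in $x$ with non-zero discriminant, and let $\Delta$ be the set of zeros of the discriminant. Given $F$, and $b$ in unary, the following can be computed in deterministic logarithmic space.
\begin{enumerate}
\item For a given polygonal path in $\CC\setminus\Delta$ with vertices in $\Q(\ii)$, the roots of $F$ over its two end points, with error at most $2^{-b}$, and the bijection between them defined by analytic continuation.
\item If $0\notin\Delta$, generators of the monodromy group, as permutations of the roots of $F(0,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Consider one segment of the path. After an affine change of $t$ it is $[0,1]$. By the gap bound and Cauchy's bound there is a polynomially bounded $L$ with two properties. First, $2^{-L}\le|t-\delta|\le2^L$ for all $t\in[0,1]$ and $\delta\in\Delta$. Second, all roots of $F(t,x)$ are bounded by $2^L$ for $|t|\le3$.

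By Lemmas \ref{lem:roots}, \ref{lem:rur} and \ref{lem:digits} we find for each $\delta\in\Delta$ a rational number $a_\delta$ with $|a_\delta-\re\delta|\le2^{-L}$. Let $0=t_0<\dots<t_M=1$ be the sorted list consisting of $0$, $1$ and those numbers
$$
a_\delta+k2^s,\qquad \delta\in\Delta,\quad k,s\in\Z,\quad |k|\le17,\quad |s|\le L+2,
$$
which lie in $[0,1]$. We claim that
\begin{equation}\label{eq:step}
h_j:=t_{j+1}-t_j\le\tfrac14\dist(t_j,\Delta).
\end{equation}
If $\Delta$ is empty there is nothing to prove. Otherwise let $\delta$ be nearest to $t_j$, put $\rho=|t_j-\delta|$, and choose $s$ with $\rho/8<2^s\le\rho/4$. Then $|t_j-a_\delta|\le2\rho<16\cdot2^s$. So one of the numbers $a_\delta+k2^s$ lies in $(t_j,t_j+2^s]$, which proves \eqref{eq:step}.

By \eqref{eq:step}, each root of $F(t_j+d,x)$ is the Taylor series of a function which is holomorphic and bounded by $2^L$ on the disc $|t-t_j|\le2h_j$. By Cauchy's estimate, its Taylor polynomial of degree $K$ gives its value at $t_{j+1}$ with error at most $2^{L-K}$. The points $t_j$ have polynomial bit size, so the roots of $F(t_{j+1},x)$ are at distance at least $2^{-L'}$ from each other, with a polynomially bounded $L'$. We take $K=L+L'+4$ and apply Corollary \ref{cor:bits} with $N=K+1$ and sufficient precision at all $t_j$ in parallel. This identifies, for each root over $t_j$, its continuation to $t_{j+1}$.

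Doing this for all segments, we obtain in $\TC$ a polynomially long list of bijections between consecutive fibres. At the vertices of the path the fibres are matched by their approximations. We compose the bijections in logarithmic space by following one index at a time.

(2) By the gap bound, choose $\varepsilon>0$ of polynomial bit size such that the real parts of any two points of $\Delta\cup\{0\}$ are equal or differ by at least $4\varepsilon$, and likewise the imaginary parts. For each $\delta\in\Delta\cup\{0\}$ compute $\tilde\delta\in\Q(\ii)$ with $|\tilde\delta-\delta|\le\varepsilon/2$. The lines $\re t=\re\tilde\delta\pm\varepsilon$ and $\im t=\im\tilde\delta\pm\varepsilon$ cut out a finite rectangular grid. The points of $\Delta\cup\{0\}$ lie in the interiors of pairwise different cells. We join $0$ to a corner of its cell by a segment.

A cell with one interior point removed retracts to its boundary. Hence every loop in $\CC\setminus\Delta$ based at $0$ is homotopic to a loop in this graph. We connect $0$ to each vertex of the grid by the chosen segment, followed by a horizontal and a vertical move. Each edge of the grid, together with the paths to its two ends, then gives a loop. These polynomially many loops generate the fundamental group, and we apply (1) to each of them.
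\end{proof}

\begin{theorem}[Factorization in logarithmic space]\label{thm:factor}
Fix $m\ge1$. Given a dense non-constant polynomial $F\in\Q(\ii)[t_1,\dots,t_m,x]$, and $b$ in unary, one can compute in deterministic logarithmic space a factorization
$$
F=c\,G_1^{\mu_1}\cdots G_l^{\mu_l}
$$
into pairwise non-proportional irreducible polynomials over $\CC$. The numbers $l$, $\mu_j$ and $\deg G_j$ are exact, and the coefficients have error at most $2^{-b}$. In particular, absolute irreducibility of $F$ is decidable in logarithmic space.
\end{theorem}

\begin{proof}
Write $t=(t_1,\dots,t_m)$ and let $n$ be the total degree. After a substitution $t\mapsto t+ux$ with a suitable $u\in\{0,\dots,n\}^m$ and a scaling, $F$ is monic of degree $n$ in $x$. We take the factors $G_j$ monic in $x$ as well. Their total degrees equal their degrees in $x$.

Let $F_0=G_1\cdots G_l$ and $n_0=\deg F_0$. The discriminant of $F_0$ is non-zero and has degree less than $n^2$. So $n_0$ is the largest number of distinct roots of $F(a,x)$ for $a\in\{0,\dots,n^2\}^m$. We find a point where it is attained and move it to $0$. Near $t=0$ the polynomial $F_0$ has holomorphic roots $\varphi_1(t),\dots,\varphi_{n_0}(t)$ with distinct values at $0$. The irreducible factors partition these roots into \emph{classes}.

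For $v\in\{0,\dots,2n\}^m$ consider the bivariate polynomial $F_0(sv,x)$. Whenever $F(sv,x)$ has $n_0$ distinct roots, its squarefree part is $F_0(sv,x)$. This fails for fewer than $n^2$ values of $s$, so we obtain $F_0(sv,x)$ in $\TC$ by interpolation. Theorem \ref{thm:continuation} gives generators of its monodromy group. For all $v$ these groups act on the same set $\{\varphi_j(0)\}$. By Theorem \ref{thm:reingold} we find in logarithmic space the orbits of the group which they generate together.

We claim that the orbits are the classes. Each class is invariant under continuation, so it suffices to show that an orbit $O$ is a union of classes. Put
$$
G=\prod_{j\in O}(x-\varphi_j(t)),\qquad H=\prod_{j\notin O}(x-\varphi_j(t)).
$$
On a line $t=sv$ the coefficients of $G$ and $H$ continue to single-valued holomorphic functions of $s$ outside a finite set. They are bounded by a constant times $(1+|s|)^n$, so they are polynomials of degree at most $n$. Hence their homogeneous components of degrees $n+1,\dots,2n$ in $t$ vanish on $\{0,\dots,2n\}^m$, and therefore vanish identically. Let $\tilde G$ and $\tilde H$ be the truncations of $G$ and $H$ to degree at most $n$ in $t$. The polynomial $\tilde G\tilde H-F_0$ has degree at most $2n$ in $t$ and has no terms of degree at most $2n$ in $t$. Thus $F_0=\tilde G\tilde H$. Since $\tilde G(0,x)=G(0,x)$, the set $O$ is a union of classes. This proves the claim, and it shows that $G$ is an irreducible factor.

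It remains to compute $G$. Corollary \ref{cor:bits} approximates the Taylor coefficients of the $\varphi_j(sv)$ up to order $n$. We multiply the factors $x-\varphi_j(sv)$ for $j\in O$ modulo $s^{n+1}$ and put $s=1$. This gives $G(v,x)$ for all $v$ in the grid. Then we interpolate and undo the change of variables. These operations are in $\TC$ and lose only polynomially many bits. The degree of $G$ is $|O|$. Its multiplicity in $F$ is the multiplicity of $\varphi_j(0)$, $j\in O$, as a root of $F(0,x)$, which we find by evaluating derivatives and using the gap bound. The whole algorithm is a composition of a bounded number of logarithmic space computations.
\end{proof}

\section{Lower bounds and an example}

Corollary \ref{cor:bits} is optimal as far as the complexity class is concerned, since a linear equation already requires integer division, which is complete for $\TC$ \cite{HAB}. We now show that Corollary \ref{cor:eigen} and Theorem \ref{thm:continuation}(1) are optimal in the same sense.

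\begin{proposition}\label{prop:powering}
Powering of complex matrices reduces in constant depth to computing the tables of the eigenvalues of matrices over $\CC[d]$, even of matrices whose complex part has a strictly dominant eigenvalue.
\end{proposition}

\begin{proof}
Let $X$ be a complex matrix, let $\mathbf u,\mathbf v$ be vectors, and let $k\ge0$. The complex part of
$$
A=\begin{pmatrix}1&d^{k+1}\mathbf u^{\mathrm T}\\ \mathbf v&dX\end{pmatrix}
$$
has the eigenvalues $1,0,\dots,0$. So $A$ has exactly one eigenvalue $\nu$ with $\pi(\nu)=1$, and $\nu\in\CC[[d]]$ by Hensel's lemma. Taking the Schur complement gives $\nu=1+d^{k+1}\mathbf u^{\mathrm T}(\nu I-dX)^{-1}\mathbf v$. In particular $\nu\equiv1$ modulo $d^{k+1}$, and therefore $\nu[2k+1]=\mathbf u^{\mathrm T}X^k\mathbf v$. This coefficient is extracted from the $(2k+2)$-tables by Lemma \ref{lem:rur}(2).
\end{proof}

\begin{proposition}\label{prop:hard}
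Consider polynomials $F\in\Q(\ii)[t,x]$ which are monic in $x$, have no multiple roots for $t\in[0,1]$, and satisfy $F(0,x)=F(1,x)=\prod_{j=1}^n(x-j)$. Deciding whether continuation along $[0,1]$ carries a given root $j$ to a given root $j'$ is hard for logarithmic space under $\TC$ reductions.
\end{proposition}

\begin{proof}
Let $\sigma_1,\dots,\sigma_M$ be as in Theorem \ref{thm:IL}. Adding identities, we may assume that $4$ divides $M$. For $s\in[0,1]$ put
$$
z_{k,j}(s)=\ii^{k-1}\big((1-s)j+\ii s\sigma_k(j)\big),\qquad G_k(s,x)=\prod_{j=1}^n(x-z_{k,j}(s)).
$$
For fixed $k$ and $s$ the points $z_{k,j}(s)$ are at distance at least $1/2$ from each other. Moreover $z_{k,j}(1)=\ii^k\sigma_k(j)=z_{k+1,\sigma_k(j)}(0)$, so $G_k(1,x)=G_{k+1}(0,x)$. Define
$$
s_k(t)=\sum_{K(k-1/2)/M\le l\le K}\binom Kl t^l(1-t)^{K-l}.
$$
This polynomial maps $[0,1]$ to itself, with $s_k(0)=0$ and $s_k(1)=1$. Put $\varepsilon=\exp(-K/(2M^2))$. By Hoeffding's inequality, $s_k(t)\le\varepsilon$ for $0\le t\le(k-1)/M$, and $s_k(t)\ge1-\varepsilon$ for $k/M\le t\le1$. Let
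$$
F(t,x)=G_1(0,x)+\sum_{k=1}^M\big(G_k(s_k(t),x)-G_k(0,x)\big).
$$
Then $F$ is monic, and it has the required values at $t=0$ and $t=1$. For $(k-1)/M\le t\le k/M$ and $|x|\le n+1$ the sum telescopes up to a small error:
$$
|F(t,x)-G_k(s_k(t),x)|\le2Mn^2(2n+1)^{n-1}\varepsilon.
$$
We choose a polynomially bounded $K$ for which the right side is less than $8^{-n}$. Then $F$ is constructed in $\TC$, and $2n\varepsilon<1/8$.

By Rouch\'e's theorem, for $t$ in this interval $F(t,x)$ has exactly one root within $1/8$ of each $z_{k,j}(s_k(t))$. So all roots are simple, and each follows one of these points throughout the interval. At $t=k/M$ the root which follows $z_{k,j}$ is within $1/4$ of $\ii^k\sigma_k(j)$. Hence it follows $z_{k+1,\sigma_k(j)}$ in the next interval. Thus continuation along $[0,1]$ carries $j$ to $\sigma_M\cdots\sigma_1(j)$.
\end{proof}

We illustrate formula \eqref{eq:psi} with $P=(x^2-2)^2-d$. The complex part of $P$ has two double roots of equal absolute value, so the theorem of \cite{EMS} does not apply to the companion matrix. Take $E=\{0,1/2\}$. Applying $\theta$ to $P(\varphi)=0$ gives $\theta\varphi=d/(4\varphi(\varphi^2-2))$. Hence
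$$
\psi:=\psi_{1/2}(\varphi)=2d^{-1/2}\theta\varphi=\frac{d^{1/2}}{2\varphi(\varphi^2-2)},\qquad \psi^2=\frac1{4\varphi^2}.
$$
The sums of the odd powers of $\psi$ over the four roots vanish, and
$$
\sum_\varphi\psi^2=\frac2{4-d},\qquad\sum_\varphi\psi^4=\frac{4+d}{4(4-d)^2}.
$$
The complex parts of the first four power sums are $0,\frac12,0,\frac1{16}$. So the four coefficients $\varphi[1/2]$ are the roots of $(z^2-\frac18)^2$. This agrees with
$$
\varphi=\pm\sqrt{2\pm d^{1/2}}=\pm\Big(\sqrt2\pm\frac{d^{1/2}}{2\sqrt2}+\cdots\Big).
$$
The second terms have been found without using the first terms $\pm\sqrt2$.

\begin{remark}
The size of our circuits is a polynomial of high degree, and this degree grows with $m$. We do not know whether the first $N$ terms of the roots can be computed in polynomial time when the coefficients are given sparsely and $m$ is unbounded. We also do not know whether absolute irreducibility, like analytic continuation, is hard for logarithmic space.
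\end{remark}

\end{document}
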